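\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\pe}{\mathrel{+}=}
\newcommand{\me}{\mathrel{-}=}
\newcommand{\upper}{\operatorname{top}}

\title{Exact Feature Attribution for Tree Ensembles in Almost Linear Time and Constant Working Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree SHAP explains a prediction of $T$ trees with $L$ leaves, depth $D$ and $M$ features in $O(TLD^2)$ time and $O(D^2+M)$ memory. Later work has lowered these bounds to $O(TLD)$ and $O(D+M)$. Here we show that exact SHAP values can be computed \emph{in place}, with only $O(1)$ memory beyond the $M$ outputs, in $TL\cdot 2^{O(\sqrt{\log D})}$ time. The model is stored read-only, in a linear-size format that does not depend on the input being explained. The algorithm runs fast polynomial arithmetic on top of attributions it has already computed, and then restores them. We extend it to SHAP interaction values. We also prove that reusing the output is necessary: an algorithm that has constant memory and writes each attribution once needs $\Omega(TLD)$ time.
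\end{abstract}

\section{Introduction}

SHAP values are a standard way to explain individual predictions of random forests and gradient boosted trees. They became practical with the Tree SHAP algorithm of Lundberg, Erion and Lee \cite{lel}, which computes them exactly in $O(TLD^2)$ time and $O(D^2+M)$ memory. Here $T$ counts the trees, $L$ and $D$ bound the leaves and the depth of a tree, and $M$ counts the features. We write $d\le\min(D,M)$ for the largest number of distinct features on a root-to-leaf path.

Reading the model can take $TL$ steps, and the answer occupies $M$ cells. The two targets seem to conflict. Fast polynomial arithmetic is the natural way to approach the first, but it needs whole polynomials of degree about $d$ in memory. Handling one evaluation point at a time avoids storing them, but costs a factor of $d$ in time.

We show that both targets can be approached at once. By \emph{working memory} we mean all writable memory other than the output array.

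\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Any tree ensemble can be rewritten once, in $O(TL+M)$ time, in a read-only format whose size is linear in its number of nodes. From this format, the exact SHAP values of any input $x$ can be computed in
\[
O\big(M+TL\cdot 2^{C\sqrt{\log d}}\big)
\]
time with $O(1)$ working memory.
\end{theorem}

In particular the time is $O(M+TLD^{\epsilon})$ for every fixed $\epsilon>0$. The trees may have any shape and may test a feature repeatedly. The values are the same ones that Tree SHAP returns.

We first review the costs of current methods and express SHAP values as integrals. We then give a slow in-place algorithm, followed by the fast one, and extend the latter to interaction values. We end with a lower bound for algorithms that cannot reuse their output.

\section{Time and memory of current methods}

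Exact methods have improved on Tree SHAP in three main ways (Table~\ref{tab:costs}).
\begin{enumerate}
\item Tables: Fast TreeSHAP v2 \cite{yang} takes $O(TLD)$ time per prediction, using a precomputed table of size $O(L2^D)$ for each tree.
\item Shared polynomials: Karczmarz et al.\ \cite{kar} and Yu et al.\ \cite{yu} reach $O(TLD)$ time by summing path polynomials over subtrees.
\item Quadrature: integrating at $\lceil d/2\rceil$ Gauss--Legendre nodes gives $O(TLd)$ time \cite{li,wet,moh}. Fewer nodes are faster but in general not exact. Guha \cite[Section 3.3]{guha} shows that taking the nodes one at a time needs only $O(D+M)$ memory. This is the closest earlier result that we know of.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Time & Memory, including output\\
\midrule
Tree SHAP \cite{lel} & $O(TLD^2)$ & $O(D^2+M)$\\
Linear TreeShap \cite{yu} & $O(TLD)$ & $O(D^2+M)$\\
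Sequential quadrature \cite{guha} & $O(TLd)$ & $O(D+M)$\\
Theorem~\ref{thm:main} & $TL\cdot2^{O(\sqrt{\log d})}$ & $M+O(1)$\\
\bottomrule
\end{tabular}
\caption{Cost of one exact explanation, omitting $O(M)$ time to initialize the output. The read-only model is not counted. The last row stores it in the format of Section~\ref{sec:pages}.}
\label{tab:costs}
\end{table}

Our main tool comes from complexity theory. Computing in memory that holds other data, which must be restored afterwards, is the \emph{catalytic} computation of Buhrman et al.\ \cite{bckls}. It builds on the register programs of Ben-Or and Cleve \cite{boc}. The idea of multiplying many factors at each level, to keep such programs short, goes back to Cleve \cite{cleve}. Morrison Orozco, Sheffield and Williams \cite{msw} recently used catalytic memory to break time--space lower bounds, in part by evaluating circuits of sublogarithmic multiplicative depth in near-linear time. Our polynomials have degree $d$, so they need logarithmic multiplicative depth with binary products. We may also have fewer than $d$ cells to borrow. In computer algebra, using the output as scratch space \cite{ggr} and accumulating fast products while restoring the operands \cite{dg} are established techniques.

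As in the earlier SHAP bounds, we count exact arithmetic operations. A \emph{cell} holds a real number and a \emph{word} holds $O(\log(TL+M))$ bits. Working memory counts both. The only real numbers our algorithms compare are input features and split thresholds, and nothing is rounded. No saving therefore comes from packing several numbers into one cell.

\subsection{SHAP values as integrals}

Trees are binary with threshold splits. Each node has a positive \emph{cover}, its number of training samples. Let $N\le TL$ be the total number of leaves. We assume $d\ge1$, and note that $d\le N$.

Tree SHAP defines the value $f_x(S)$ of a feature set $S$ by sending a unit of weight down each tree. At a split on a feature in $S$, the weight follows $x$. At any other split it is divided in proportion to the covers. Then $f_x(S)$ is the weighted sum of the leaf values $v_\ell$, and
\[
\phi_i=\sum_{S\not\ni i}\frac{|S|!\,(M-|S|-1)!}{M!}\,\big[f_x(S\cup\{i\})-f_x(S)\big].
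\]

We merge repeated tests as in \cite{yu}. Let $i_e$ be the feature tested by an edge $e$, and consider all edges that test $i_e$ on the path from the root through $e$. Let $z_e>0$ be the product of their child-to-parent cover ratios. Let $o_e$ be $1$ if $x$ satisfies all their tests and $0$ otherwise. Thus $o_e$ records whether $x_{i_e}$ lies in an interval determined by $e$. Let $E(\ell)$ contain, for each feature on the path to leaf $\ell$, the last edge that tests it. In variables $y_1,\dots,y_M$, define
\[
p_e(y)=z_e+(o_e-z_e)\,y_{i_e},\qquad F(y)=\sum_\ell v_\ell\prod_{e\in E(\ell)}p_e(y).
\]
The polynomial $F$ is multilinear and equals $f_x(S)$ at the indicator vector of $S$. Hence $F(y)=\sum_S f_x(S)\prod_{i\in S}y_i\prod_{i\notin S}(1-y_i)$. Write $g^\circ(t)=g(t,\dots,t)$ for any polynomial $g(y)$. Since $\int_0^1t^a(1-t)^b\,dt=a!\,b!/(a+b+1)!$, we obtain Owen's formula \cite{owen}:
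\begin{equation}\label{eq:owen}
\phi_i=\int_0^1(\partial_iF)^\circ(t)\,dt .
\end{equation}

\subsection{Storing an ensemble as pages}\label{sec:pages}

A constant-memory algorithm cannot keep a stack of tree nodes. We therefore store the ensemble as a depth-first listing, cut into self-contained pieces.

\begin{definition}
A \textbf{page} $P$ is a sequence of at most $3d$ records of the forms $\mathrm{leaf}(v)$, $\mathrm{open}(e)$ and $\mathrm{close}(e)$. The open and close records are matched in pairs called \textbf{spans}. A span $\sigma$ consists of $\mathrm{open}(e)$ at a position $\alpha$ and $\mathrm{close}(e)$ at a position $\beta>\alpha$. It has factor $p_\sigma=p_e$, and it \textbf{surrounds} the positions strictly between $\alpha$ and $\beta$. Each of its two records stores $i_e$, $z_e$, the interval of $e$, and the position of the other record. The polynomial of the page is
\[
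F_P=\sum_{\text{leaf records }\ell}v_\ell\prod_{\sigma\text{ surrounds }\ell}p_\sigma .
\]
\end{definition}

\begin{lemma}\label{lem:pages}
In $O(N+M)$ time, and without knowing $x$, one can build at most $10N/d$ pages such that $F=\sum_PF_P$. Each $F_P$ is multilinear of degree at most $d$.
\end{lemma}

\begin{proof}
Traverse the trees depth first, keeping a table of the last edge that tests each feature on the current path. Let $e'$ be the nearest edge above $e$ that tests the same feature. On descending $e$, write $\mathrm{close}(e'),\mathrm{open}(e)$. On ascending $e$, write $\mathrm{close}(e),\mathrm{open}(e')$. Omit the records for $e'$ if there is no such edge. At a leaf, write its value.

There are fewer than $2N$ edges, so there are at most $9N$ records. At most $d$ edges are open at any time, and at leaf $\ell$ the open edges are exactly $E(\ell)$.

Cut the list after every $d$ records. At each cut, close all open edges at the end of the old page and reopen them at the start of the new one. This takes $O(d)$ time per cut if the open edges are kept in a linked list. We get at most $\lceil9N/d\rceil\le10N/d$ pages, each of at most $3d$ records. Each leaf $\ell$ lies on one page, where it is surrounded by exactly one span for each edge of $E(\ell)$ and by no others.
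\end{proof}

The pages hold at most $30N$ records, and the algorithms below do not need the original node arrays. If only those arrays are stored, the pages can be produced one at a time during the query, at a cost of $O(D+M)$ memory.

\section{In-place SHAP value computation for trees}

Evaluating Equation~\ref{eq:owen} quickly and in place raises two difficulties:
\begin{enumerate}
\item The only large array is the output, and it fills up with values that we must keep.
\item The part of it that we can borrow may be too small for even one polynomial of degree $d$.
\end{enumerate}
We begin with a simple algorithm that avoids both by never forming a polynomial.

\subsection{Computing SHAP values directly in $O(TLd)$ time}\label{sec:slow}

The following is the sequential quadrature of \cite{guha}, run on pages. Suppose we are given $d$ nodes in $(0,1)$, with weights that integrate polynomials of degree below $d$ exactly. For each node $t$, with weight $\omega$, scan each page starting from $\rho=1$ and $A=0$. With $p=p_e^\circ(t)>0$, process the records as follows:
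\begin{align*}
\mathrm{open}(e):&\quad \rho\gets\rho p,\qquad \phi_{i_e}\me\omega(o_e-z_e)A/p;\\
\mathrm{leaf}(v):&\quad A\pe v\rho;\\
\mathrm{close}(e):&\quad \rho\gets\rho/p,\qquad \phi_{i_e}\pe\omega(o_e-z_e)A/p.
\end{align*}
Across a span, $A$ grows by the terms of $F_P^\circ(t)$ that contain the factor of that span. By the product rule, the scan therefore adds $\omega(\partial_iF_P)^\circ(t)$ to each $\phi_i$. Starting from $\phi=0$, this computes the SHAP values in $O(M+Nd)$ time with $O(1)$ working memory.

\subsection{Computing SHAP values in $TL\cdot2^{O(\sqrt{\log d})}$ time}

To read a polynomial out of an occupied array, we use the array before and after the polynomial is added to it, and take the difference. This repeats work by a constant factor at each level of a computation. We therefore write each page as a formula with only about $\sqrt{\log d}$ levels. To make its polynomials fit, we reduce them modulo polynomials of smaller degree. Each half of the output then serves as scratch space for the other half.

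Set
\[
h=\Big\lceil\sqrt{\log_2 3d}\,\Big\rceil,\qquad k=2^h,\qquad n=k^h,\qquad q=k^5,\qquad m=n/q .
\]
Since $h(h-2)+1=(h-1)^2<\log_23d\le h^2$, we have
\begin{equation}\label{eq:n}
3d\le n<\tfrac32\,dk^2 .
\end{equation}
If $h\le5$, then $d$ is bounded and Section~\ref{sec:slow} proves Theorem~\ref{thm:main}. From now on $h\ge6$, so $m\ge k\ge64$.

\subsubsection{A shallow formula for a page}

The construction is a $k$-ary version of the segment tree \cite{berg}.

\begin{lemma}\label{lem:formula}
Each $F_P$ is the root of a formula with levels $0,\dots,h$ and the following properties.
\begin{enumerate}
\item A gate at level $0$ is a constant or a factor $p_e$.
\item A gate at level $j\ge1$ has the form $g=\sum_a\prod_{b=1}^kg_{ab}$, with at most $k$ terms and with children $g_{ab}$ at level $j-1$. In particular it has degree at most $k^j$.
\item There are at most $hk^{h-j+1}$ gates at level $j$.
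\end{enumerate}
The formula is not stored. Each gate has an $O(1)$-word name, from which the name of any child, or the value of a level-$0$ gate, is found in $O(1)$ time.
\end{lemma}

\begin{proof}
Number the positions of the page $0,\dots,n-1$, treating unused ones as blank. A \emph{block} of level $j$ is an interval of $k^j$ positions that starts at a multiple of $k^j$. A block $w$ of positive level has children $w_1,\dots,w_k$. A block $u$ of level below $h$ has a parent $u^+$.

For $\tau\in u^+\setminus u$, put $\pi(u,\tau)=p_\sigma$ if $\tau$ is an endpoint of a span $\sigma$ that surrounds all of $u$, and $\tau$ is the first endpoint of $\sigma$ that lies in $u^+$. Otherwise put $\pi(u,\tau)=1$. The record at $\tau$ decides this in $O(1)$ time.

There is a gate $G(w)$ for each block $w$, and a gate $Q(u,w)$ for each pair of blocks with $w\subseteq u^+\setminus u$. Both have the level of $w$. At level $0$, let $Q(u,\{\tau\})=\pi(u,\tau)$, and let $G(\{\tau\})$ be $v$ if the record at $\tau$ is $\mathrm{leaf}(v)$ and $0$ otherwise. At higher levels, let
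\[
Q(u,w)=\prod_{b=1}^kQ(u,w_b),\qquad G(w)=\sum_{a=1}^kG(w_a)\prod_{b\ne a}Q(w_a,w_b).
\]
Every gate other than the root has exactly one parent. A block $w$ of level $j$ pairs with $k-1$ blocks $u$ at each of the levels $j,\dots,h-1$. So level $j$ has $(1+(h-j)(k-1))k^{h-j}\le hk^{h-j+1}$ gates.

Now let $\{\ell\}=u_0\subset u_1\subset\dots\subset u_h$ be the blocks containing a leaf record. Unrolling the recurrence shows that, in the root, $v_\ell$ is multiplied by
\[
\prod_{j=1}^h\ \prod_{\tau\in u_j\setminus u_{j-1}}\pi(u_{j-1},\tau).
\]
Only spans that surround $\ell$ contribute to this product. Take such a span, and let $j\ge1$ be least such that $u_j$ contains one of its endpoints. At smaller indices it has no endpoint in range. At a larger index $j'$ it does not surround $u_{j'-1}$, which contains one of its endpoints. At index $j$ it surrounds $u_{j-1}$ and contributes exactly once. So the root is $F_P$.
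\end{proof}

\subsubsection{Arithmetic in occupied memory}

We identify an array $A$ with the polynomial $\sum_sA[s]t^s$. A routine \emph{adds $u$ to $U$} if, whatever the initial contents of memory, its only net effect is $U\pe u$. Throughout, $\varepsilon=\pm1$.

Suppose a routine $\mathcal P(\varepsilon)$ adds $\varepsilon u$ to an array $Z$. Let $U$ be a disjoint array and $\Lambda$ a linear map, where neither $u$ nor $\Lambda$ depends on $Z$ or $U$. Then
\begin{equation}\label{eq:transfer}
U\me\Lambda Z;\qquad\mathcal P(\varepsilon);\qquad U\pe\Lambda Z;\qquad\mathcal P(-\varepsilon)
\end{equation}
adds $\varepsilon\Lambda u$ to $U$. This is the basic cancellation of \cite{boc,bckls}. We first apply it to Toom's multiplication \cite{toom}, in the spirit of \cite{dg}.

\begin{lemma}\label{lem:mult}
Let $\lambda'\le\lambda\le m$ be powers of $k$ with $\lambda\le k\lambda'$, and let $c$ be a scalar. Let $A$, $B$, $U$ be disjoint arrays of lengths $\lambda',\lambda,\lambda$. Given $4m$ further cells with arbitrary contents, one can add $\varepsilon AB\bmod(t^\lambda-c)$ to $U$ in $O(k^3\lambda)$ operations.
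\end{lemma}

\begin{proof}
The further cells hold arrays $Z_j$ of length $2k^j-1$, for $0\le j\le h-5$. We first show how to add $\varepsilon AB$ to $Z_j$ when $A$ and $B$ both have length $k^j$. For $j=0$ this is one multiplication.

For $j\ge1$, put $\theta=t^{k^{j-1}}$ and split $A=\sum_{s<k}A_s\theta^s$ into pieces of length $k^{j-1}$. Write $A_{(r)}=\sum_sA_sr^s$, and do the same for $B$. Let $\psi_r$ be the Lagrange basis for the nodes $0,\dots,2k-2$. Its coefficients are stored with the model. Interpolation gives
\[
AB=\sum_{r=0}^{2k-2}\psi_r(\theta)\,A_{(r)}B_{(r)}.
\]
For each $r$, turn $A_0$ into $A_{(r)}$ and $B_0$ into $B_{(r)}$ by adding multiples of the other pieces. Apply Equation~\ref{eq:transfer} with target $Z_j$, where $\mathcal P$ recursively adds the product of these two pieces to $Z_{j-1}$ and $\Lambda$ multiplies by $\psi_r(\theta)$. Then subtract the same multiples to restore $A_0$ and $B_0$.

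Each $r$ costs two recursive calls and $O(k^j)$ other operations. The total $\mu_j$ thus satisfies $\mu_j\le4k\mu_{j-1}+O(k^{j+1})$. Hence $\mu_j=O(4^jk^{j+1})=O(k^{j+3})$, because $4^j\le4^h=k^2$.

For the general case, let $\lambda'=k^j$ and split $B=\sum_sB_st^{s\lambda'}$ into $\lambda/\lambda'$ pieces. For each piece apply Equation~\ref{eq:transfer}, where $\mathcal P(\varepsilon)$ adds $\varepsilon AB_s$ to $Z_j$ and $\Lambda Z_j=t^{s\lambda'}Z_j\bmod(t^\lambda-c)$. All exponents are below $2\lambda$, so applying $\Lambda$ takes $O(\lambda')$ operations.
\end{proof}

\subsubsection{Evaluating and differentiating the formula}

Fix a scalar $c$, and write $\overline g=g^\circ\bmod(t^m-c)$. For each level $j$, put
\[
\lambda_j=\min(k^{j+1},m),\qquad\mathcal A_j=\mathbb R[t]/(t^{\lambda_j}-c).
\]
If $\deg g\le k^j$, then $\overline g$ fits in an array of length $\lambda_j$. If $j\ge1$ and $f_1,\dots,f_k$ have degree at most $k^{j-1}$, then
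\begin{equation}\label{eq:ring}
\text{the product of }\overline{f_1},\dots,\overline{f_k}\text{ in }\mathcal A_j\text{ is }\overline{f_1\cdots f_k}.
\end{equation}
When $\lambda_j=m$, this holds because reduction is a ring homomorphism. Otherwise all degrees are at most $k^j<\lambda_j<m$, and no reduction occurs on either side.

For arrays of length $\lambda_j$, define $\langle Y,f\rangle_j=\sum_sY[\lambda_j-1-s]\,f[s]$. This is the coefficient of $t^{\lambda_j-1}$ in $Yf$. Reduction in $\mathcal A_j$ does not change that coefficient, since $\deg Yf\le2\lambda_j-2$. So $\langle Y,\Gamma f\rangle_j=\langle Y\Gamma,f\rangle_j$ for products taken in $\mathcal A_j$. Let $\upper$ keep the last $\lambda_{j-1}$ entries of an array. Then
\begin{equation}\label{eq:top}
\langle Y,\Gamma f\rangle_j=\langle\upper(Y\Gamma),f\rangle_{j-1}\qquad\text{whenever }\deg f<\lambda_{j-1}.
\end{equation}

Each level $j$ has its own $k+3$ arrays of length $\lambda_j$, called $V_j$, $Y_j$ and $R_0,\dots,R_k$. Together with the $4m$ cells of Lemma~\ref{lem:mult}, they form the \emph{borrowed area}. Let $I$ be a set of features whose output cells lie outside this area.

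In Algorithm~\ref{alg:main}, \textsc{Value} evaluates a gate. \textsc{Grad} performs reverse-mode differentiation \cite{bs}. As in the midpoint recovery of \cite{guha}, it passes each child a weight vector that absorbs the child's siblings. Both use \textsc{Chain} to multiply up to $k$ factors with a constant number of calls per factor.

\begin{algorithm}[t]
\caption{In-place Tree SHAP. The gate $g$ has level $j$, the arrays $R_s$ are those of level $j$, and products are taken in $\mathcal A_j$ by Lemma~\ref{lem:mult}.}
\label{alg:main}
\begin{algorithmic}
\Procedure{Value}{$g,\varepsilon$}
  \State \textbf{if} $j=0$ \textbf{then} $V_0\pe\varepsilon\overline g$
  \State \textbf{else} \Call{Chain}{$g,a,0,\varepsilon$} for each term $a$ of $g$
\EndProcedure
\Procedure{Grad}{$g,\varepsilon$}
  \If{$j=0$}
    \State \textbf{if} $g=p_e$ and $i_e\in I$ \textbf{then} $\phi_{i_e}\pe\varepsilon(o_e-z_e)\,Y_0[\lambda_0-1]$
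  \Else
    \For{each term $a$ of $g$ and each $b=1,\dots,k$}
      \State \Call{Grad}{$g_{ab},-\varepsilon$}; \Call{Chain}{$g,a,b,+1$}
      \State \Call{Grad}{$g_{ab},\varepsilon$}; \Call{Chain}{$g,a,b,-1$}
    \EndFor
  \EndIf
\EndProcedure
\Procedure{Chain}{$g,a,b,\varepsilon$}
  \State $(X,U,\Lambda)$ stands for $(1,V_j,\mathrm{id})$ if $b=0$, and for $(Y_j,Y_{j-1},\upper)$ if $b>0$
  \State \Call{Sweep}{$g,a,b,+1$}; $U\me\Lambda R_k$; \Call{Sweep}{$g,a,b,-1$}; $R_0\pe\varepsilon X$
  \State \Call{Sweep}{$g,a,b,+1$}; $U\pe\Lambda R_k$; \Call{Sweep}{$g,a,b,-1$}; $R_0\me\varepsilon X$
\EndProcedure
\Procedure{Sweep}{$g,a,b,\delta$}
  \For{$s=1,\dots,k$ if $\delta=+1$, or $s=k,\dots,1$ if $\delta=-1$}
    \If{$s=b$}
      \State $R_s\pe\delta R_{s-1}$
    \Else
      \State $R_s\me V_{j-1}R_{s-1}$; \Call{Value}{$g_{as},\delta$}
      \State $R_s\pe V_{j-1}R_{s-1}$; \Call{Value}{$g_{as},-\delta$}
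    \EndIf
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Let $g$ be a gate at level $j$. Then \textsc{Value}$(g,\varepsilon)$ adds $\varepsilon\overline g$ to $V_j$. The only net effect of \textsc{Grad}$(g,\varepsilon)$ is to add $\varepsilon\langle Y_j,\overline{\partial_ig}\rangle_j$ to $\phi_i$ for every $i\in I$.
\end{lemma}

\begin{proof}
Both claims are immediate for $j=0$. Let $j\ge1$ and assume them for level $j-1$.

Fix $a$ and $b$. For $1\le s\le k$, put $\gamma_s=1$ if $s=b$ and $\gamma_s=\overline{g_{as}}$ otherwise. Let $\Gamma_{ab}=\gamma_1\cdots\gamma_k$ in $\mathcal A_j$. By Equation~\ref{eq:transfer} and induction, step $s$ of \textsc{Sweep} adds $\delta\gamma_sR_{s-1}$ to $R_s$. So the backward sweep undoes the forward sweep. In terms of the contents before it starts, the forward sweep leaves
\[
\Gamma_{ab}R_0+\sum_{s=1}^k\gamma_{s+1}\cdots\gamma_kR_s
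\]
in $R_k$. The two forward sweeps of \textsc{Chain} start from arrays $R_s$ that differ only by $\varepsilon X$ in $R_0$. Hence \textsc{Chain} adds $\varepsilon\Lambda(X\Gamma_{ab})$ to $U$ and restores everything else.

For $b=0$ it adds $\varepsilon\Gamma_{a0}$ to $V_j$. Summing over $a$ and using Equation~\ref{eq:ring} proves the claim for \textsc{Value}.

For $b>0$ it adds $\varepsilon\upper(Y_j\Gamma_{ab})$ to $Y_{j-1}$. So the two calls to \textsc{Grad} on $g_{ab}$ have opposite signs and see arrays $Y_{j-1}$ that differ by $\upper(Y_j\Gamma_{ab})$. The second call to \textsc{Chain} restores $Y_{j-1}$. By induction and Equation~\ref{eq:top}, the net change in $\phi_i$ is
\[
\varepsilon\big\langle\upper(Y_j\Gamma_{ab}),\overline{\partial_ig_{ab}}\big\rangle_{j-1}=\varepsilon\big\langle Y_j,\Gamma_{ab}\,\overline{\partial_ig_{ab}}\big\rangle_j .
\]
The product rule and Equation~\ref{eq:ring} give $\sum_a\sum_{b=1}^k\Gamma_{ab}\,\overline{\partial_ig_{ab}}=\overline{\partial_ig}$, which proves the claim for \textsc{Grad}.
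\end{proof}

\begin{lemma}\label{lem:cost}
A call to \textsc{Grad} on the root takes $O(h^3k^{13}n)$ operations.
\end{lemma}

\begin{proof}
Give each gate at level $j$ the weight $k^5\lambda_j$, and let $\|g\|$ be the total weight of the subformula rooted at $g$. By Lemma~\ref{lem:formula}, each level weighs at most $hk^{h-j+1}\cdot k^{j+6}=hk^7n$. Each gate lies in at most $h+1$ subformulas, so $\sum_g\|g\|=O(h^3k^7n)$.

One \textsc{Chain} makes at most eight calls to \textsc{Value} for each factor of its term. It also performs $O(k)$ multiplications, which cost $O(k^4\lambda_j)$ in all. So \textsc{Value} on $g$ calls each child eight times and spends $O(k^5\lambda_j)$ otherwise. By induction on the level, \textsc{Value} or \textsc{Chain} on $g$ costs $O(8^j\|g\|)$. This is $O(k^3\|g\|)$, since $8^h=k^3$.

\textsc{Grad} on the root reaches each gate at most $2^h=k$ times, and each visit makes at most $2k^2$ calls to \textsc{Chain}. The total is $O(k^6\sum_g\|g\|)$.
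\end{proof}

\subsubsection{Integrating inside the output array}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Integration.} Let $\chi_c$ be the Lagrange basis for the nodes $c=0,\dots,q-1$. Any polynomial $f(t)$ of degree below $n=qm$ can be written as $\sum_{s<m}t^sf_s(t^m)$ with $\deg f_s<q$. Its remainder modulo $t^m-c$ is $\sum_st^sf_s(c)$. Interpolating each $f_s$ gives $f=\sum_c\chi_c(t^m)\,(f\bmod(t^m-c))$. Therefore
\begin{equation}\label{eq:int}
\int_0^1f\,dt=\sum_{c=0}^{q-1}\big\langle\omega_c,\ f\bmod(t^m-c)\big\rangle_h,\qquad
\omega_c[m-1-s]=\sum_{r<q}\frac{\chi_c[r]}{s+mr+1}.
\end{equation}
We store the coefficients of the $\chi_c$ and the $\psi_r$ with the pages. They take $O(k^{10})$ space and $O(k^{15})$ time to build. Both bounds are $O(d)$, and hence $O(N)$, because $k=2^{O(\sqrt{\log d})}$. Each entry of $\omega_c$ is computed when it is needed, in $O(q)$ operations.

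For every page, with root gate $G$, and for every $c=0,\dots,q-1$, run
\[
\textsc{Grad}(G,-1);\qquad Y_h\pe\omega_c;\qquad\textsc{Grad}(G,+1);\qquad Y_h\me\omega_c .
\]
By Lemma~\ref{lem:correct} and Equation~\ref{eq:int}, the runs for a page $P$ add $\int_0^1(\partial_iF_P)^\circ dt$ to $\phi_i$ for each $i\in I$. By Lemma~\ref{lem:pages} and Equation~\ref{eq:owen}, the whole pass adds the SHAP value of every feature in $I$ to its output cell. The borrowed area ends as it began.

\emph{Cells.} By Equation~\ref{eq:n}, the borrowed area has size at most
\[
(h+1)(k+3)m+4m\le k^2m=\frac n{k^3}<\frac{3d}{2k}\le\frac d3\le\Big\lfloor\frac M2\Big\rfloor .
\]
Set $\phi=0$. Run one pass with $I$ equal to the first $\lfloor M/2\rfloor$ features, borrowing from the output cells of the others. Then run a second pass with the two groups exchanged. The second pass restores the results of the first, so $\phi$ ends with all the SHAP values. Every array update uses $O(1)$ temporary cells, and no temporary cell is needed across a call.

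\emph{Words.} The call stack has depth $O(h)$, including the recursion in Lemma~\ref{lem:mult}. A frame needs only a return label, signs, and $O(1)$ indices below $2k$. That is $O(h)$ bits. The whole stack thus has $O(h^2)=O(\log d)$ bits and fits in $O(1)$ words. The current page and $c$ take $O(1)$ more words.

Gate names and addresses are not kept on the stack. The current gate is determined by the stacked child indices, and the arrays of each level have fixed addresses. The operands of a multiplication are determined by the sweep index and the piece index, and recursive operands start at the same addresses as their parents. All of these can be recomputed in $O(h)$ time after a return.

\emph{Time.} There are two passes, at most $10N/d$ pages, and $k^5$ values of $c$. Adding $\omega_c$ costs $O(qm)=O(n)$. Lemma~\ref{lem:cost}, Equation~\ref{eq:n} and the $O(h)$ addressing overhead give a total of $O(M+h^4k^{20}N)$. Finally, $h^4k^{20}=2^{O(\sqrt{\log d})}$ and $N\le TL$.
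\end{proof}

\section{SHAP interaction values}

Lundberg, Erion and Lee also define a matrix $\Phi$ of pairwise effects. The argument for Equation~\ref{eq:owen} puts their definition in the form
\[
\Phi_{i,j}=\frac12\int_0^1(\partial_i\partial_jF)^\circ dt\quad(i\ne j),\qquad\Phi_{i,i}=\phi_i-\sum_{j\ne i}\Phi_{i,j}.
\]
They compute it in $O(TMLD^2)$ time by conditioning on one feature at a time. Exact quadrature takes $O(TLd^2)$ time \cite{wet}. Their conditioning idea also works in place.

\begin{corollary}
From the same stored format, $\Phi$ can be computed in $O(M^2+TLd\cdot2^{C\sqrt{\log d}})$ time with $O(1)$ memory beyond its $M^2$ entries.
\end{corollary}

\begin{proof}
Since $F_P$ is multilinear, $\frac12\partial_jF_P=F_P|_{y_j=1/2}-F_P|_{y_j=0}$. Each term on the right is the polynomial of the same page, with the factors of feature $j$ replaced by positive constants. Both of our algorithms apply to such a page, and they can subtract its contribution by negating the integration weights.

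Start from $\Phi=0$. For each page and each feature $j$ on it, accumulate the two signed contributions in row $j$, borrowing from another row. A page has at most $3d$ features. We list them without repetition by comparing each record with the earlier ones, in $O(d^2)$ time and $O(1)$ memory.

Then add the SHAP values to the diagonal, borrowing from the off-diagonal cells of the first row. Finally subtract the off-diagonal row sums from the diagonal.
\end{proof}

\section{The cost of not reusing the output}

One might hope to emit the attributions one at a time and do without the output array. We show that this rules out almost linear time, using the rank method of Grigoriev and Tompa \cite{grig,tompa}.

A \emph{write-once algorithm with $W$ cells} is a deterministic algorithm that reads leaf values into its cells, applies arithmetic and comparisons to them, and emits each $\phi_i$ once. It cannot read what it has emitted. Its integer memory is unlimited. The input $x$ and all of the model except the leaf values may be built into it. In particular it may use pages, which only copy the leaf values.

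\begin{theorem}\label{thm:lower}
Let $T\ge1$, $\nu\ge2$ and $0\le\eta\le\nu$ be integers. There are an input $x$ and an ensemble of $T$ trees, with $D=d=M=\eta+2\nu$ and $L=2^\eta(2\nu+1)$, for which the following holds. Every write-once algorithm with $W\le\nu/2-1$ cells that is correct for all real leaf values makes at least
\[
\frac{TLD}{36(W+1)}
\]
reads in the worst case.
\end{theorem}

\begin{proof}
Each tree starts with a complete binary tree of depth $\eta$. It has equal cover ratios and tests the features $2\nu+1,\dots,2\nu+\eta$, one per level. Each of its $2^\eta$ ends continues as a chain that tests the features $1,\dots,2\nu$ in order. Every split of a chain has an exit leaf and a continuing edge, and the last continuing edge ends in a leaf. The input $x$ satisfies every continuing edge. The continuing edge of split $s$ has cover ratio $1/(s+1)$ for $s\le\nu$, and $1/2$ for $s>\nu$. In all there are $K=T2^\eta$ chains. Call the exit leaves of splits $\nu+1,\dots,2\nu$ \emph{marked}.

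Fix a chain. For $s\le\nu$, the continuing edge has $p_e^\circ=(1+st)/(s+1)$. By Equation~\ref{eq:owen}, for $1\le i,j\le\nu$ the coefficient of the $j$th marked leaf value in $\phi_i$ is
\[
A_{ij}=\int_0^1\frac1{t+1/i}\Big(\frac{1+t}2\Big)^{j-1}\kappa(t)\,dt .
\]
Here $\kappa$ is the product of $(1-t)/2$, the first $\nu$ continuing factors, and the factors above the chain. It is positive on $(0,1)$.

We claim that every square submatrix of $A$ is nonsingular. Andr\'eief's identity states that, for continuous $f_1,\dots,f_r$ and $g_1,\dots,g_r$,
\[
\det\Big[\int_0^1f_ag_b\,\kappa\,dt\Big]=\int_{0<t_1<\dots<t_r<1}\det[f_a(t_s)]\,\det[g_b(t_s)]\prod_s\kappa(t_s)\,dt_s .
\]
For a submatrix of $A$, the first determinant on the right is a Cauchy determinant and never vanishes. The second is a generalized Vandermonde determinant at distinct positive points. It never vanishes either, because a nonzero polynomial with at most $r$ terms has at most $r-1$ positive roots. The domain is connected, so the integrand has a constant nonzero sign. This proves the claim.

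The algorithm has countably many execution paths, so some path is followed on a set of leaf values of positive measure. Along this path every cell holds a rational function of the leaf values. The emitted functions agree with the $\phi_i$ on a set of positive measure, and hence agree identically. Cut the path into $\lfloor\nu/(W+1)\rfloor$ disjoint phases, each of which emits $W+1$ of the values $\phi_1,\dots,\phi_\nu$.

These $W+1$ values are functions of the $W$ cells at the start of the phase and of the leaves read during it. By the chain rule, their Jacobian with respect to the leaves not read in the phase has rank at most $W$. If some chain had $W+1$ marked leaves that were not read, the claim would give rank $W+1$. So each phase makes at least $K(\nu-W)\ge K\nu/2$ reads.

There are at least $\nu/(2(W+1))$ phases, giving at least $K\nu^2/(4(W+1))$ reads. The theorem follows from $TLD\le9K\nu^2$.
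\end{proof}

With constant memory, write-once algorithms thus need $\Omega(TLD)$ time, and Theorem~\ref{thm:main} beats this by a factor of $D^{1-o(1)}$. On these ensembles, any write-once algorithm that runs in $TL\cdot D^{o(1)}$ time needs $M^{1-o(1)}$ cells. So our total of $M+O(1)$ remains nearly optimal for that running time even when emitted values are free to store.

\section{Conclusion}

Exact SHAP values for tree ensembles can be computed in almost linear time with only constant memory beyond the answer. Relative to Tree SHAP, the time per leaf falls from $O(D^2)$ to $D^{o(1)}$, and the working memory falls from $O(D^2)$ to $O(1)$. No write-once algorithm can achieve both.

The result is asymptotic, and we have not optimized its large constants. It assumes that the model is stored as pages. It also relies on exact arithmetic, since rounding errors would keep the borrowed cells from being restored exactly. We leave open whether the factor $2^{O(\sqrt{\log d})}$ can be made polylogarithmic with constant working memory, and whether the same bounds can be reached directly on the original node arrays.

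\end{document}
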